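# Bregman Co-clustering as Dual Ascent: A Short Proof of Local Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman co-clustering groups the rows and columns of a matrix so that the matrix is well approximated from a chosen set of averages. Banerjee, Dhillon, Ghosh, Merugu and Modha showed that one alternating algorithm reaches a local optimum for every Bregman divergence and every such choice. We give a shorter proof, based on the observation that the approximation error is a constant minus the Lagrange dual of the minimum Bregman information problem. All updates of the algorithm therefore optimize the same function. The proof (i) uses no projection theorem or three-point expansion, (ii) proves that the optimal multipliers exist, and (iii) applies whenever the objective is defined, for arbitrary weights.

## 1. INTRODUCTION

A co-clustering partitions both the rows and the columns of a data matrix. In the framework of Banerjee et al. [1], it determines a collection of averages, and the data are approximated by the matrix of minimum Bregman information (MBI) with those averages. Their main result [1, Theorem 3] concerns a meta algorithm that updates the row clusters, the column clusters and the Lagrange multipliers of the MBI problem in turn. It says that this algorithm converges to a local optimum.

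The cluster updates reduce the error by design. The difficulty is the multiplier update, which solves what looks like a different problem. This raises two questions: *(a) why should that update reduce the error?* and *(b) how much Bregman geometry is needed to see it?* In [1, Lemma 7], the old and new approximations are compared by a three-point expansion, and two cross terms are shown to vanish. We avoid the comparison. Optimal multipliers maximize the dual, and one subtraction shows that the dual is a constant minus the error.

The complete proof consists of Lemmas 1 and 2 and Theorem 1. It uses only elementary calculus and linear algebra.

## 2. MOTIVATION

Consider information-theoretic co-clustering [9], where the data form a joint distribution $p$. The approximation minimizes the negative entropy $-H(p')$ among distributions with the same marginals and co-cluster sums as $p$. Take a positive distribution $q(x,y)=a(x)b(y)c(\hat x,\hat y)$, where $\hat x,\hat y$ are the clusters of $x,y$. With $-\log a$, $-\log b$, $-\log c$ as multipliers, the Lagrangian is

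$$-H(p')-\sum (p'-p)\log q \;=\; D(p'\|q)+\sum p\log q .$$

Its minimum over all distributions $p'$ is $\sum p\log q=-H(p)-D(p\|q)$. Maximizing the dual is thus the same as minimizing the error $D(p\|q)$. This is the classical duality of maximum entropy and maximum likelihood [4]. The same calculation works for every Bregman divergence.

## 3. FORMULATION AND ANALYSIS

### 3.1 Preliminaries

Let $\phi$ be strictly convex on an interval $S$ and differentiable on $\operatorname{int}S$. For $z\in S$ and $y\in\operatorname{int}S$, the **Bregman divergence** is

$$d_\phi(z,y)=\phi(z)-\phi(y)-\phi'(y)(z-y).$$

It is nonnegative, and zero only when $z=y$.

Let $Z\in S^{m\times n}$ be the data, and let $(U,V)$ be a random position with distribution $\nu$. We regard matrices as functions of $(U,V)$ and operate on them entrywise. Positions of weight zero, such as missing values, are omitted throughout, so $E[XY]$ is an inner product.

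A **co-clustering** $\sigma=(\rho,\gamma)$ gives each row $u$ a label $\rho(u)\in\{1,\dots,k\}$ and each column $v$ a label $\gamma(v)\in\{1,\dots,l\}$. Write $\hat U=\rho(U)$ and $\hat V=\gamma(V)$. A **constraint set** $\mathcal C=\{C_1,\dots,C_s\}$ is any nonempty subset of

$$\{\{U,\hat V\},\{\hat U,V\},\{\hat U,\hat V\},\{U\},\{V\},\{\hat U\},\{\hat V\}\}.$$

### 3.2 Minimum Bregman Information

Fix $\sigma$. A matrix $W$ with entries in $S$ is **feasible** if $E[W|C_r]=E[Z|C_r]$ for every $r$. Its **Bregman information** is

$$I_\phi(W)=E[\phi(W)]-\phi(E[W]).$$

The **MBI solution** $\hat Z$ minimizes $I_\phi$ over feasible matrices. These all have mean $E[Z]$, so $\hat Z$ equivalently minimizes $E[\phi(W)]$. By strict convexity there is at most one minimizer. The co-clustering objective [1, (3.8)] is

$$F(\sigma)=E[d_\phi(Z,\hat Z)].$$

This expression is defined exactly when $\hat Z$ exists and has its entries in $\operatorname{int}S$.

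A family of **multipliers** $\Lambda$ consists of real tables $\Lambda_1,\dots,\Lambda_s$, where $\Lambda_r$ has an entry for each tuple of indices and labels of the type $C_r$. As in [1], it determines a matrix $\zeta(\sigma,\Lambda)$ by

$$\Theta=-\sum_{r=1}^s\Lambda_r(C_r),\qquad \zeta(\sigma,\Lambda)=(\phi')^{-1}(\Theta).$$

The **approximation error** is

$$G(\sigma,\Lambda)=E[d_\phi(Z,\zeta(\sigma,\Lambda))].$$

An entry of $\Theta$ outside the range of $\phi'$ gives no approximation, and we assign it the error $+\infty$.

As $\Lambda$ varies, $\Theta$ runs over the linear space $T$ spanned by the indicators of the events $\{C_r=c\}$. The constraints on $W$ say precisely that $W-Z\in T^\perp$.

### 3.3 A Duality Lemma

The Lagrangian of the MBI problem and its dual are

$$J(W,\Lambda)=E[\phi(W)-\Theta\,(W-Z)]-\phi(E[Z]),\qquad L(\Lambda)=\inf_{W\in S^{m\times n}}J(W,\Lambda).$$

Here each constraint is weighted by the probability of its event, and $\phi(E[W])$ is replaced by its constant value on the feasible set. Thus $J(W,\Lambda)=I_\phi(W)$ for feasible $W$, including $W=Z$. Multipliers are **optimal** if they maximize $L$.

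**Lemma 1 (Duality Lemma)** *If $\tilde Z=\zeta(\sigma,\Lambda)$ is defined, then*

$$L(\Lambda)=J(\tilde Z,\Lambda)=I_\phi(Z)-G(\sigma,\Lambda).$$

PROOF. Since $\Theta=\phi'(\tilde Z)$, every $W\in S^{m\times n}$ satisfies

$$J(W,\Lambda)-J(\tilde Z,\Lambda)=E[\phi(W)-\phi(\tilde Z)-\Theta\,(W-\tilde Z)]=E[d_\phi(W,\tilde Z)]. \tag{3.1}$$

The right side is nonnegative, which gives the first equality. Taking $W=Z$ gives the second. □

The next lemma is the usual multiplier rule. It shows that the optimal multipliers exist and are those of [1, Theorem 1].

**Lemma 2** *If $F(\sigma)$ is defined, then optimal multipliers exist, and they are exactly the $\Lambda$ with $\zeta(\sigma,\Lambda)=\hat Z$.*

PROOF. For $X\in T^\perp$, the matrix $\hat Z+tX$ is feasible when $|t|$ is small. Differentiating $E[\phi(\hat Z+tX)]$ at its minimum $t=0$ gives $E[\phi'(\hat Z)X]=0$. Hence $\phi'(\hat Z)\in T$, so some $\Lambda$ has $\zeta(\sigma,\Lambda)=\hat Z$.

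Every $\Lambda$ satisfies $L(\Lambda)\le J(\hat Z,\Lambda)=I_\phi(\hat Z)$. If $\zeta(\sigma,\Lambda)=\hat Z$, equality holds by Lemma 1. Conversely, equality says that the interior point $\hat Z$ minimizes $J(\cdot,\Lambda)$, which forces $\phi'(\hat Z)=\Theta$. □

## 4. THE META ALGORITHM

### 4.1 Updating Row and Column Clusters

The entry $\Theta_{uv}$ depends on $\sigma$ only through $g=\rho(u)$ and $h=\gamma(v)$. Write $\xi_\Lambda(u,g,v,h)$ for the resulting error at position $(u,v)$, so that

$$G(\rho,\gamma,\Lambda)=\sum_{u,v}\nu_{uv}\,\xi_\Lambda(u,\rho(u),v,\gamma(v)). \tag{4.2}$$

**Algorithm 1** (Banerjee et al. [1]). Begin with any co-clustering and any optimal multipliers $\Lambda$ for it. Apply the following steps, in any order, until neither changes a label.

- **Row step.** Give each row $u$ a label $g$ minimizing $\sum_v\nu_{uv}\,\xi_\Lambda(u,g,v,\gamma(v))$.
- **Column step.** Give each column $v$ a label $h$ minimizing $\sum_u\nu_{uv}\,\xi_\Lambda(u,\rho(u),v,h)$.

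A label that already attains the minimum is kept. After a step changes the co-clustering, replace $\Lambda$ by any optimal multipliers for the new one.

### 4.2 Convergence

**Theorem 1** ([1, Theorem 3]) *Consider any run of Algorithm 1 along which the objective $F$ is defined. Each step that changes the co-clustering strictly decreases $F$, and the algorithm stops after fewer than $k^ml^n$ such steps. Its final state $(\rho,\gamma,\Lambda)$ is locally optimal: for all $\rho'$, $\gamma'$ and $\Lambda'$,*

$$F(\rho,\gamma)=G(\rho,\gamma,\Lambda)\le\min\{G(\rho',\gamma,\Lambda),\;G(\rho,\gamma',\Lambda),\;G(\rho,\gamma,\Lambda')\}.$$

PROOF. Let $(\sigma,\Lambda)$ be the current state. By Lemma 2, $G(\sigma,\Lambda)=F(\sigma)<\infty$. By Lemma 1, $G(\sigma,\cdot)=I_\phi(Z)-L(\cdot)$ wherever $G$ is finite. Since $\Lambda$ maximizes $L$,

$$F(\sigma)=G(\sigma,\Lambda)=\min_{\Lambda'}G(\sigma,\Lambda'). \tag{4.3}$$

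By (4.2), the row step minimizes $G$ over $\rho$ and the column step minimizes it over $\gamma$. A label changes only for a strict gain, so a step from $\sigma$ to $\sigma'\ne\sigma$ gives

$$F(\sigma')\le G(\sigma',\Lambda)<G(\sigma,\Lambda)=F(\sigma), \tag{4.4}$$

where the first inequality is (4.3) at $\sigma'$. None of the $k^ml^n$ co-clusterings can therefore recur. At termination $\rho$ and $\gamma$ each minimize $G$, because neither step changes them, and $\Lambda$ does so by (4.3). □

No tie rule is specified in [1], but one is needed for the labels to settle, as a constant matrix shows. With arbitrary tie-breaking, (4.4) holds with weak inequalities. Then $F$ is nonincreasing and eventually constant, and from that point every step starts from labels that are already optimal for it.

## 5. CONSEQUENCES AND EXAMPLES

The proof is complete. This section recovers the other structural results of [1] and examines the scope of the statement.

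### 5.1 Matrix Approximation

Subtracting (3.1) at a feasible $W$ from (3.1) at $Z$ gives

$$E[d_\phi(Z,\tilde Z)]=I_\phi(Z)-I_\phi(W)+E[d_\phi(W,\tilde Z)]. \tag{5.5}$$

**Corollary 1** *If $F(\sigma)$ is defined, then $F(\sigma)=I_\phi(Z)-I_\phi(\hat Z)$, and every $\tilde Z=\zeta(\sigma,\Lambda)$ satisfies*

$$E[d_\phi(Z,\tilde Z)]=E[d_\phi(Z,\hat Z)]+E[d_\phi(\hat Z,\tilde Z)].$$

*Hence $\hat Z$ is the unique best approximation to $Z$ of the form $\zeta(\sigma,\Lambda)$.*

PROOF. Put $W=\hat Z$ in (5.5), first with $\tilde Z=\hat Z$ and then with general $\tilde Z$. □

Lemma 2 and Theorem 2 of [1] assert the last two conclusions for a larger class, which contains every function of the statistics $E[Z|C_r]$. That version is false.

**Example 1.A (Squared Euclidean Distance)** Take $\phi(z)=z^2$ on $\mathbb R$, uniform $\nu$, singleton clusters and $\mathcal C=\{\{\hat U\},\{\hat V\}\}$. For

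$$Z=\begin{pmatrix}0&0\\0&4\end{pmatrix},\qquad\text{the feasible matrices are}\qquad W_t=\begin{pmatrix}-t&t\\t&4-t\end{pmatrix}.$$

Since $E[W_t^2]=(t-1)^2+3$, we have $\hat Z=W_1\ne Z$. But the row and column means together identify the position. So $Z$ is itself a function of these statistics, and it has error zero.

### 5.2 When the Objective Is Defined

Theorem 1 asks only that the objective have a value. This is taken to be automatic in [1], but it can fail.

**Example 1.B (Restricted Domain)** In Example 1.A, replace $S$ by $(-1,\infty)$. Feasibility now means $-1<t<1$, and there is no MBI solution.

The following standard criterion (compare [3]) covers squared Euclidean distance on $\mathbb R$. It also covers I-divergence and Itakura–Saito distance with positive data.

**Proposition 1** *Suppose that $\phi$, extended by $+\infty$ outside $S$, is lower semicontinuous, and that $|\phi'|\to\infty$ at each endpoint belonging to $S$. If $Z$ has entries in $\operatorname{int}S$, then $F$ is defined at every co-clustering.*

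PROOF. Let $\mu=E[Z]$. The function $d_\phi(\cdot,\mu)$ is nonnegative, convex, lower semicontinuous and zero only at $\mu$, so its sublevel sets are compact. Hence $I_\phi(W)=E[d_\phi(W,\mu)]$ attains its minimum on the feasible set, say at $\hat Z$. Consider the derivative of $E[\phi(\hat Z+t(Z-\hat Z))]$ as $t\downarrow0$. Interior entries of $\hat Z$ contribute bounded terms, and any endpoint entry contributes a term tending to $-\infty$. Minimality therefore excludes endpoint entries. □

**Example 2 (I-Divergence with Zeros)** For $\phi(z)=z\log z$, the matrices $\zeta(\sigma,\Lambda)$ are the products $\prod_r a_r(C_r)$ of positive tables. For sparse data one also allows zero factors, setting $d_\phi(0,0)=0$ and $d_\phi(z,0)=\infty$ for $z>0$. Each map $d_\phi(z,\cdot):[0,\infty)\to[0,\infty]$ is continuous, so (5.5) extends to these products. Suppose the MBI solutions along a run have this product form, as the expressions in [1, Table 1] do. Taking $W=\hat Z$ in (5.5) gives (4.3), with the factors of $\hat Z$ in place of $\Lambda$. The rest of the proof of Theorem 1 is unchanged.

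### 5.3 The Meaning of Local Optimality

As in the proof in [1], local optimality refers to changing one of $\rho,\gamma,\Lambda$ with the others fixed. It cannot be strengthened to allow a change of labels followed by a refit. This limitation is known for k-means [11].

**Example 3 (k-means)** Let $Z=(0,4,7)^{\mathsf T}$, $k=2$, $l=1$ and $\mathcal C=\{\{\hat U,\hat V\}\}$, with squared distance and uniform $\nu$. The algorithm stops at the clusters $\{0,4\},\{7\}$, where $F=8/3$. The clusters $\{0\},\{4,7\}$ have $F=3/2$.

## 6. RELATED WORK

This note draws on three areas: co-clustering, convex duality, and the analysis of k-means.

The problem, the algorithm and the convergence theorem are due to Banerjee et al. [1], who unified earlier algorithms for KL-divergence [9] and squared distance [5]. The separability (4.2) is also theirs. Their journal version [2] develops the framework further. Our detailed comparison is with [1]. As we recall it, [2] keeps the same route to convergence, and already states the projection theorem for the additive models of Corollary 1. We claim no novelty for that correction.

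The duality behind Lemma 1 is classical. For entropy, see Berger et al. [4], and see Csiszár [6] for the associated Pythagorean identity. Della Pietra, Della Pietra and Lafferty [8] treat Bregman distances. Csiszár and Matúš [7] give a general theory that includes boundary cases, and their Lemma 2.8 is a scalar form of (3.1). Dymetman [10] derives the basic theory of exponential families from one KL identity in a similar spirit. Our contribution is to use this duality as the convergence argument for co-clustering. We know of no shorter proof of the general theorem.

Termination by strict descent on a finite set is the standard argument for k-means [12]. Li, Metel and Takeda [11] distinguish the resulting partial optimality from stronger notions.

## 7. DISCUSSION

The proof in [1] passes through its Theorem 1 and Lemmas 4–7. Our Lemma 2 supplies the first of these, including the attainment of the dual maximum that is assumed there. Lemmas 4–6 amount to the sum (4.2). The main saving is Lemma 7: once the error is identified with a constant minus the dual, that lemma says only that optimal multipliers are optimal. No divergence between successive approximations is computed, and the projection identity becomes a corollary that the convergence proof does not use.
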